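\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf Iterated Cyclic Shifts Make Sparse Kronecker Models Nearly Minimax for Signal-Region Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
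\maketitle

\begin{abstract}
Sparse Kronecker product decomposition (SKPD) assembles a coefficient image from copies of a few patches placed on a grid. Adding a cyclically shifted view reduces the number of terms by at most a constant factor. We show that far more is gained when every copy has its own cyclic shift and the dictionary is assembled by the same rule. With $N$ voxels per side, every semialgebraic image of bounded complexity, such as a ball or a torus in any position, is then reproduced to any polynomial accuracy with $(\log N)^{O(1)}$ weights. It can also be reproduced with $O(N^\varepsilon)$ weights in a number of layers that does not grow with $N$. The model uses only shifts and linear combinations. By contrast, Kronecker models on nested cubic grids need at least a multiple of $N^{1/3}$ weights for a ball, whatever their depth and number of shifted views. As a consequence, one penalized logistic estimator attains the minimax rate, up to logarithmic factors, for regions with boundary smoothness $\alpha$, simultaneously for all $\alpha\ge1$. The proof reduces the Fourier transform of a region to chirps and factors each chirp by the Chinese remainder theorem. The estimator is a global minimizer, and we do not give an efficient algorithm for it.
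\end{abstract}

\section{Introduction}

Brain regions affected by a disease have curved boundaries, while tensor models for MRI data are tied to a rectangular grid. The statistical value of a smooth boundary is well understood. In dimension $D$, a region whose boundary has H\"older smoothness $\alpha$ can be estimated from $n$ observations with squared error $n^{-\alpha/(\alpha+D-1)}$ \citep{KT}, whereas wavelet thresholding gives about $n^{-1/D}$ for every $\alpha\ge1$. Known ways to close the gap use a dictionary designed for edges, such as wedgelets, curvelets or surflets \citep{Donoho,CD,surflets}, or a nonlinear network applied to the spatial coordinates \citep{PV,IF}.

SKPD \citep{WF} has no built-in geometry. It learns a dictionary of patches together with their locations. Deep Kronecker networks \citep{FY} and quantized tensor trains \citep{Khor} repeat this factorization over nested grids. Such models reproduce spline and wavelet rates \citep{AN}, benefit from Fourier decay \citep{Jobst}, and resolve point singularities at polylogarithmic cost \citep{MRS}. None of these guarantees exploits the smoothness of a curved edge. \citet{HCZ} loosened the dependence on the grid by adding a second, cyclically shifted view to a logistic SKPD. They showed that one shifted term can do the work of four unshifted terms, and they named minimax optimality as a question for further work. Their factor four is the largest possible in the plane, because every shifted term is a sum of $2^D$ unshifted ones.

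We carry the cyclic-shift idea two steps further. Each copy of a dictionary element gets its own shift, and each dictionary element is itself a sparse sum of shifted copies from a deeper dictionary. Our main theorem is that these two changes lower the cost of a curved region from a power of the resolution to a power of its logarithm. Nearly minimax estimation for every boundary smoothness follows. The resulting model is a sparse linear convolutional network. \citet{Zhou} factored arbitrary one-dimensional filters into short ones, without reducing the number of weights, and \citet{STK} fitted cascades of sparse filters to large kernels numerically. We know of no earlier bound below every power of the resolution for a curved region in a model of this kind.

Section~\ref{sec:method} defines the model and outlines the construction. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. All proofs are in the supplementary material at the end. No numerical experiments are reported.

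\section{Methodology}\label{sec:method}

\subsection{Model Setup and Penalized Likelihood}

Fix $D\ge2$ and $N\ge2$, index the voxels by $\Z_N^D$, and write $e(u)=\exp(2\pi\mathrm{i}u)$. A signal is a bounded real function $f$ on $[0,1)^D$, with Fourier transform $\cF f(\xi)=\int f(x)e(-\xi\cdot x)\,dx$. As in MRI, its image at resolution $N$ retains a box of frequencies:
\[
\bC_f[a]=N^{-D/2}\sum_{\xi\in\Z^D,\ |\xi|_\infty<N/2}\cF f(\xi)\,e(a\cdot\xi/N).
\]
The map $f\mapsto\bC_f$ is linear, and $\norm{\bC_f}_F\le\norm{f}_{L^2}$. Conversely, a tensor $\bC$ defines the step function $f_{\bC}$ equal to $N^{D/2}\bC[a]$ on $(a+[0,1)^D)/N$, and $\norm{f_{\bC}}_{L^2}=\norm{\bC}_F$.

The data are $n$ independent copies of $(y,\bX,\bz)$, consisting of a binary label, an image and a covariate vector in $\R^q$. With $\sigma$ the logistic function,
\begin{equation}\label{eq:model}
\Pr(y=1\mid\bX,\bz)=\sigma\bigl(\langle\bX,\bC_f\rangle+\langle\bz,\bg^*\rangle\bigr).
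\end{equation}

Let $\bQ^t$ denote the cyclic shift, $(\bQ^t\bB)[a]=\bB[a-t]$. If a patch $\bB$ of side $k$ is padded with zeros, then $\bA\otimes\bB=\sum_j\bA[j]\,\bQ^{kj}\bB$. The second view of \citet{HCZ} adds one common offset to all the shifts $kj$. We allow arbitrary shifts and iterate. A \emph{shift network} of depth $L$ starts from a single tensor $\bB_{L,1}$, the unit impulse at the origin, and forms
\begin{equation}\label{eq:net}
\bB_{l-1,i}=\sum_{j}\sum_{t\in\Z_N^D}\bA_l[i,j,t]\;\bQ^t\bB_{l,j},\qquad l=L,\dots,1.
\end{equation}
Its output is $\bC=\bB_{0,1}$. Its \emph{size} is the total number of nonzero real weights $\bA_l[i,j,t]$. The size therefore counts the dictionaries as well as the locations.

For integers $S,H\ge1$, let $\Theta_{S,H}$ be the set of pairs $(\bC,\bg)$ such that $\bC$ is the output of a network of size at most $S$, all weights and all entries of $\bg$ lie in $2^{-H}\Z\cap[-2^H,2^H]$, and $\norm{\bC}_F,\norm{\bg}_2\le2\Gamma$. Here $\Gamma$ is a fixed bound on the signal strength. Writing $\mathcal{L}_n$ for the average negative log-likelihood, we define $(\hat\bC,\hat\bg)$ as a solution of
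\begin{equation}\label{eq:est}
\min_{S,H}\ \min_{(\bC,\bg)\in\Theta_{S,H}}\ \mathcal{L}_n(\bC,\bg)+\frac{2}{n}\cR(S,H),
\qquad \cR(S,H)=6(S+q)\bigl(H+\log(SN^D)\bigr).
\end{equation}
The minimum exists, because only finitely many candidates have penalty below any given level. The depth, the shifts and the size are all selected by \eqref{eq:est}.

\subsection{The Cyclic-Shift Mechanism in the Fourier Domain}\label{sec:mech}

The \emph{symbol} of a tensor $\bC$ is the function $\xi\mapsto\sum_a\bC[a]e(-a\cdot\xi/N)$ on $\Z^D$. For the output of \eqref{eq:net} it is the matrix product
\[
\mathbf{M}_1(\xi)\cdots\mathbf{M}_L(\xi),\qquad
\mathbf{M}_l(\xi)[i,j]=\sum_t\bA_l[i,j,t]\,e(-t\cdot\xi/N).
\]
Connecting two networks in series multiplies their symbols, and adds their sizes and their depths. Connecting networks in parallel adds their symbols and their sizes, once the shallower ones have been padded with identity layers.

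One identity explains why shifts can produce curvature. Let $p_1,\dots,p_J$ be distinct primes with product $\bar p$, and choose integers $u_j$ with $1/\bar p=\sum_ju_j/p_j$. For every polynomial $P$ with integer coefficients,
\begin{equation}\label{eq:crt}
e\bigl(P(\xi)/\bar p\bigr)=\prod_{j=1}^J e\bigl(u_jP(\xi)/p_j\bigr),\qquad\xi\in\Z^D.
\end{equation}
The $j$th factor depends only on $\xi$ modulo $p_j$. It is therefore a combination of the $p_j^D$ exponentials $e(-t\cdot\xi/p_j)$, that is, a single layer with the fractional shifts $Nt/p_j$. The total cost is $\sum_jp_j^D$, while the precision $\bar p$ is the product of the primes. So a \emph{chirp}, by which we mean a function $e(P(\xi))$ with a real polynomial phase, is cheap on coprime grids. Nested grids do not offer this factorization.

\subsection{An algorithm for constructing the weights}

The Fourier transform of a region is not a chirp. Its phases are algebraic functions, and they degenerate at corners and at points of zero curvature. Algorithm~\ref{alg} lists the five replacements that turn it into a network.

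\begin{algorithm}[ht]
\caption{From a semialgebraic signal $f$ to a shift network}\label{alg}
\begin{algorithmic}[1]
\State Integrate one variable at a time on graded meshes, writing $\cF f$ as a short sum of waves with semialgebraic phases.
\State Cut frequency space into a few semialgebraic pieces, on each of which the phases and amplitudes are nearly polynomial.
\State Express the indicator of each piece by sums and products of chirps.
\State Factor every chirp by \eqref{eq:crt}.
\State Replace every fractional shift by a short filter of integer cyclic shifts.
\end{algorithmic}
\end{algorithm}

The individual tools are classical. Step~1 combines the quadrature of \citet{Filon} with analytic charts in the manner of \citet{Yomdin}. Step~3 locates a number scale by scale, as in phase estimation \citep{Kitaev}. The use of coprime moduli in Step~4 goes back to the prime-factor Fourier transform \citep{Good} and to parallel arithmetic \citep{BCH}.

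\section{Theoretical Results}\label{sec:theory}

We first bound the size of a network for a semialgebraic signal, and then for a region with smooth boundary. These bounds give the risk of \eqref{eq:est}. We then show that both depth and unaligned shifts are needed. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Key Assumptions}

A set is \emph{semialgebraic of complexity at most $K$} if it is a Boolean combination of sign conditions on at most $K$ real polynomials of degree at most $K$. The coefficients are unrestricted. A function has the complexity of its graph.

For $\alpha,\beta\ge1$, let $\cG=\cG(\alpha,\beta,\Gamma)$ be the class of signals $f=g\,\one\{h\ge0\}$ on $[0,1)^D$ with
\begin{equation}\label{eq:class}
\norm{h}_{C^\alpha}\le\Gamma,\qquad \norm{g}_{C^\beta}\le\Gamma,\qquad
\operatorname{vol}\{|h|\le u\}\le\Gamma u\quad\text{for all }u>0.
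\end{equation}
The norms are the usual H\"older norms. The signal region is $\Omega=\{h\ge0\}$, and $g$ is the intensity on it. The last condition says that $h$ crosses zero at a definite rate. No convexity or curvature condition is imposed. We put
\[
\kappa=\min\Bigl\{\frac{\alpha}{D-1},\frac{2\beta}{D}\Bigr\},\qquad
\varrho_n=n^{-\kappa/(1+\kappa)}=\max\bigl\{n^{-\alpha/(\alpha+D-1)},\,n^{-2\beta/(2\beta+D)}\bigr\}.
\]

For the design, we assume that there is $\tau>0$ such that every unit-norm linear form $Z$ in $(\bX,\bz)$ satisfies
\begin{equation}\label{eq:design}
\E Z^2\ge\tau,\qquad \E\exp(\tau Z^2)\le2.
\end{equation}
We also assume $\norm{\bg^*}_2\le\Gamma$.

\subsection{Approximation of Signal Regions}

\begin{theorem}[Semialgebraic signals]\label{thm:main}
There is a constant $C=C(D,K)$ with the following property. Let $0<\delta\le1$, and let $b\ge r\ge2$ be integers with $b^r\ge N/\delta$. For every $f:[0,1)^D\to[-1,1]$ of complexity at most $K$, some shift network has an output $\bC$ with
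\[
\norm{\bC-\bC_f}_F\le\delta,\qquad \text{depth}\le r^C,\qquad \text{size}\le b^C.
\]
Its weights are at most $b^{r^C}$ in absolute value, and its shifts lie in a set of at most $b^C$ shifts that does not depend on $f$.
\end{theorem}

\begin{remark}[Two regimes]
The choice $b=r=\lceil\log_2(2N/\delta)\rceil$ gives a network of size $O(\log^C(2N/\delta))$. Keeping $r$ fixed gives, for each $\varepsilon>0$, size $O((N/\delta)^\varepsilon)$ at a depth depending only on $D$, $K$ and $\varepsilon$. Affine maps keep the complexity bounded, so these bounds hold uniformly over all translations, rotations and shears of a region.
\end{remark}

\begin{theorem}[Regions with smooth boundary]\label{thm:smooth}
For every $f\in\cG$ and $m\ge2$, some shift network of size at most $Cm\log^C(mN)$ has an output with
\[
\norm{\bC-\bC_f}_F^2\le Cm^{-\kappa},
\]
where $C=C(D,\alpha,\beta,\Gamma)$. For every $\varepsilon>0$, the same error is achieved with size at most $C_\varepsilon m(mN)^\varepsilon$ at a depth that depends neither on $m$ nor on $N$.
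\end{theorem}

\subsection{Risk of the Penalized Logistic Estimator}

\begin{theorem}[Adaptive and nearly minimax estimation]\label{thm:risk}
Assume \eqref{eq:model} and \eqref{eq:design}, and let $n\ge2$. For all $\alpha,\beta\ge1$ and $f\in\cG$, the estimator \eqref{eq:est} satisfies
\begin{align}
\E\norm{\hat\bC-\bC_f}_F^2+\E\norm{\hat\bg-\bg^*}_2^2&\le C\log^C(nN)\Bigl(\varrho_n+\frac qn\Bigr),\label{eq:risk1}\\
\E\norm{f_{\hat\bC}-f}_{L^2}^2&\le C\log^C(nN)\Bigl(\varrho_n+\frac qn\Bigr)+\frac CN,\label{eq:risk2}
\end{align}
where $C=C(D,\alpha,\beta,\Gamma,\tau)$. If $\Gamma$ exceeds a constant depending on $D,\alpha,\beta$, then every estimator $\tilde f$ has $\sup_{f\in\cG}\E\|\tilde f-f\|_{L^2}^2\ge c\varrho_n$. If instead $f$ is semialgebraic of complexity at most $K$ and $|f|\le\Gamma$, then \eqref{eq:risk1} holds with $1/n$ in place of $\varrho_n$ and with $C=C(D,K,\Gamma,\tau)$.
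\end{theorem}

\begin{remark}[Interpretation]
Suppose that $q$ is bounded and $1/\varrho_n\le N\le n^{O(1)}$. Then the upper and lower bounds match up to logarithms, although the estimator does not use $\alpha$ or $\beta$. The rate $\varrho_n$ itself is classical. What is new is that a model made only of shifts and linear combinations reaches it. For comparison, the leading term in the squared error bound stated by \citet{HCZ} is $R(p+d)\log p/n$, for $R$ terms and $p$ patches of $d$ voxels, and $p+d\ge2N^{D/2}$.
\end{remark}

\begin{remark}[Region detection]
If $|g|\ge g_0>0$ on $\Omega$, the set $\hat\Omega=\{|f_{\hat\bC}|>g_0/2\}$ satisfies $\operatorname{vol}(\hat\Omega\,\triangle\,\Omega)\le4g_0^{-2}\|f_{\hat\bC}-f\|_{L^2}^2$. Hence \eqref{eq:risk2} also bounds the misclassified volume.
\end{remark}

\subsection{Properties of Shallow and Grid-Aligned Models}

Let $N=k_0\ge k_1\ge\dots\ge k_L=1$ be integers, each dividing the previous one. A network is \emph{aligned} if the shifts in layer $l$ lie in $k_l\Z^D\cap[0,k_{l-1})^D$. In that case \eqref{eq:net} is a sum of Kronecker products. A \emph{multi-view aligned model} is a sum of any number of aligned networks with the same $k_0,\dots,k_L$, each moved by one arbitrary cyclic shift. Its size is the sum of their sizes. For cubic patches, this class contains SKPD, the two-view model of \citet{HCZ}, deep Kronecker networks, and quantized tensor trains ordered by scale.

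\begin{theorem}[Lower bounds for a ball]\label{thm:lower}
Let $f$ be the indicator of the ball of radius $1/4$ at the center of the unit cube. For each $\lambda\ge1$ there is $c=c(D,\lambda)>0$ such that the following hold for all large $N$ and all $\bC$ with $\norm{\bC-\bC_f}_F^2\le\lambda/N$.
\begin{enumerate}
\item[(i)] A shift network of depth $L$ with output $\bC$ has size at least $cN^{D/L}$.
\item[(ii)] A multi-view aligned model of any depth with output $\bC$ has size at least $cN^{1/3}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The tolerance $\lambda/N$ corresponds to misplacing the boundary by a bounded number of voxels. Theorem~\ref{thm:main} meets it with $(\log N)^{O(1)}$ weights. Parts (i) and (ii) show that neither free shifts at bounded depth nor unbounded depth on nested grids can do so. We have not optimized the exponent $1/3$.
\end{remark}

\section{Discussion and Conclusion}\label{sec:disc}

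A shifted view changes the number of Kronecker terms by a constant factor. Iterated shifts of a shared dictionary change the rate of approximation. They describe every semialgebraic region at polylogarithmic cost, and they make a model without geometric primitives nearly minimax for all boundary smoothness $\alpha\ge1$.

The results have clear limits. The exponents are large, so the theorems say nothing quantitative about images of size $64^3$. The construction uses large weights that cancel, and its intermediate dictionaries extend over the whole field of view. Only the final coefficient map is interpretable. Model \eqref{eq:model} also takes the position of the region to be the same for all subjects.

Three questions remain. The first is whether an efficient algorithm can match the risk of \eqref{eq:est}. It may help that the shifts in Theorem~\ref{thm:main} can be fixed in advance. The second is the exact trade-off with depth, since for a ball our bounds place the optimal size at large fixed depth $L$ between $N^{D/L}$ and $N^{C/L^{c}}$. The third is whether comparable sizes are possible with nonnegative weights.

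\appendix
\section{Supplementary Material: Proofs}

\subsection{Conventions for the proof of Theorem~\ref{thm:main}}

Constants depend only on $D$ and $K$. After multiplying $b$ by a constant, we may assume that $b$ is as large a constant as we need. Put $\Xi=\Z^D\cap[-N,N]^D$, and let $N^{D/2}G$ be the symbol of $\bC_f$. Thus $G$ is $N$-periodic, it equals $\cF f(\xi)$ when $|\xi|_\infty<N/2$, and it vanishes on the remaining residue classes.

By Parseval's identity, it is enough to build a network whose symbol is uniformly within $\delta N^{-D/2}$ of $G$, and to multiply it by $N^{D/2}$. Complex weights are allowed. Indeed, replacing them by real $2\times2$ blocks and taking the real part of the output multiplies the size by at most four and does not increase the error.

We call a set or function \emph{tame} if it is semialgebraic of complexity at most $C$. We use three standard facts \citep{vdD}. Anything defined from tame objects and real constants by a first-order formula of bounded length is tame. A tame family of nonempty sets has a tame selection. A tame function of one variable is continuous outside at most $C$ points. The bounds are uniform because the coefficients can be regarded as extra variables.

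We call a number \emph{moderate} if its absolute value is at most $b^{r^C}$. The proof makes a bounded number of rounds of replacements. Before each round, the expression at hand has at most $b^C$ ingredients and degree at most $r^C$ in them, and its ingredients and coefficients are moderate. Changing each ingredient by at most $\eta\le1$ then changes the value by a moderate multiple of $\eta$. Each round has an accuracy parameter $\nu$, which we set to $r^{C'}$ with $C'$ large in terms of the constants of the earlier rounds. We call the resulting errors \emph{negligible} and write $\approx$ for equality up to such an error. Their sum is below $\delta N^{-D/2}$, because $b^r\ge N/\delta$. The complexity of a tame object never depends on $\nu$. Note also that $r^C\le b^C$.

\subsection{Step 1: the Fourier integral as a short sum}

\begin{lemma}\label{lem:charts}
Let $g(x,y)$ be tame, with $y\in[-D,D]$ and $|g|\le1$. There are tame functions $-D=t_0(x)\le\dots\le t_I(x)=D$, with $I\le C$, such that the following holds. Put $\Delta_i=t_i-t_{i-1}$ and $g_i(s)=g(x,t_{i-1}+s\Delta_i)$. Then
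\[
|g_i^{(\nu)}(s)|\le C\,\nu!\,\bigl(2/\min(s,1-s)\bigr)^{\nu}\qquad(0<s<1,\ \nu\ge0).
\]
\end{lemma}

\begin{proof}
Fix $x$. Call an open interval \emph{good} if $g(x,\cdot)$ is continuous on it and satisfies $E(y,g(x,y))=0$ there for a real polynomial $E(y,u)$ of degree at most $C$ with the following property. For all complex $y$ whose real part lies in the interval, $E(y,\cdot)$ has the same degree, has only simple roots, and does not vanish at $2$ or at $3$.

At most $C$ points cut $[-D,D]$ into good intervals. To see this, first cut so that on each interval $g(x,\cdot)$ is continuous and is annihilated by one irreducible factor $E$ of a polynomial describing its graph. The leading coefficient and the discriminant of $E$ in $u$ are nonzero polynomials in $y$. So are $E(\cdot,2)$ and $E(\cdot,3)$, since otherwise $E$ would be a constant multiple of $u-2$ or $u-3$, contrary to $|g|\le1$. Now cut again at the real parts of the zeros of these four polynomials.

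Goodness is a first-order property of bounded length, so the cut points can be selected as tame functions of $x$. Over a good interval, the roots of $E$ form an unramified covering of a vertical strip. Hence $g(x,\cdot)$ extends holomorphically to that strip and omits the values $2$ and $3$. By Schottky's theorem, a holomorphic function on a disk that omits these values and has modulus at most $1$ at the center is bounded by an absolute constant on the disk of half the radius. Cauchy's estimate now gives the claim when $\Delta_i>0$. When $\Delta_i=0$ the function $g_i$ is constant.
\end{proof}

Partition $[b^{-\nu},1-b^{-\nu}]$ into $O(b\nu\log b)$ intervals, each of length between $1/(3b)$ and $1/b$ times its distance from $\{0,1\}$. On each of them, interpolate $g_i$ at $\nu$ equally spaced nodes. By Lemma~\ref{lem:charts}, the resulting approximation $\sum_\mu g_i(\theta_\mu)\ell_\mu(s)$ has error $O((2/b)^\nu)$ in $L^1(0,1)$. Here each $\ell_\mu$ is a Lagrange polynomial restricted to its mesh interval. There are at most $b^C$ terms. The nodes $\theta_\mu$ and the functions $\ell_\mu$ do not depend on $x$, and each $\ell_\mu$ and its derivatives are moderate on its interval. Uniformly in $x$ and in real $\omega$,
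\begin{equation}\label{eq:quad}
\int_{-D}^Dg(x,y)e(-\omega y)\,dy\approx\sum_{i,\mu}\Delta_i\,g_i(\theta_\mu)\int\ell_\mu(s)\,e\bigl(-\omega(t_{i-1}+s\Delta_i)\bigr)\,ds.
\end{equation}
Each factor $\Delta_ig_i(\theta_\mu)$ is a bounded tame function of $x$, because $\theta_\mu$ enters only as a real constant.

For $|\xi|\ge1$, select a tame orthogonal matrix $U(\xi)$ with last column $\xi/|\xi|$. Extending $f$ by zero, we have
\[
\cF f(\xi)=\int_{[-D,D]^D}f(U(\xi)z)\,e(-|\xi|z_D)\,dz.
\]
Apply \eqref{eq:quad} with $\omega=0$ to $z_1,\dots,z_{D-1}$ in turn. After each application the integrand is a combination, with moderate coefficients, of at most $b^C$ bounded tame functions of $\xi$ and the remaining variables.

For $z_D$, apply \eqref{eq:quad} with $\omega=|\xi|$, after discarding the intervals with $\Delta_i\le b^{-\nu}$, whose contribution is negligible. On the other intervals $v=1/(|\xi|\Delta_i)$ is moderate, and on a mesh interval $[s_0,s_1]$,
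\[
\int_{s_0}^{s_1}\ell_\mu(s)e(-s/v)\,ds=-\sum_{j=1}^{\nu}\Bigl(\frac{v}{2\pi\mathrm{i}}\Bigr)^{j}\Bigl[\ell_\mu^{(j-1)}(s)\,e(-s/v)\Bigr]_{s_0}^{s_1}.
\]
Reduction modulo $N$ is tame on $[-N,N]^D$, as is the frequency cutoff in the definition of $G$. The zero frequency needs one more term. After relabeling,
\begin{equation}\label{eq:step1}
G(\xi)\approx\sum_{\mu\le b^C}c_\mu\,a_\mu(\xi)\,v_\mu(\xi)^{j_\mu}\,e(\phi_\mu(\xi)),\qquad\xi\in\Xi.
\end{equation}
Here $j_\mu\le r^C$, the $c_\mu$ are moderate complex numbers, and $a_\mu,v_\mu,\phi_\mu$ are real tame functions with moderate values.

\subsection{Step 2: polynomial phases on curved pieces}

\begin{lemma}\label{lem:scales}
Let $P$ be a real polynomial of degree at most $C$. The nonzero values of $|P|$ on $\Xi$ lie in at most $C$ intervals of the form $[u,CN^Cu]$.
\end{lemma}

\begin{proof}
Let $w$ be the number of monomials of degree at most $\deg P$. At any $w+1$ points of $\Xi$, the vectors of monomials are linearly dependent. By Cramer's rule, $\sum_jn_jP(\xi_j)=0$ for integers $n_j$, not all zero, with $|n_j|\le M:=CN^C$. Suppose that the values $|P(\xi_j)|$ were nonzero and decreased by a factor larger than $2wM$ at each step. Then the first nonzero term of the relation would exceed the sum of the others, which is impossible. A greedy covering from the largest value therefore uses at most $w$ intervals.
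\end{proof}

\begin{lemma}\label{lem:pieces}
Let $1\le\nu\le r^C$, and let $g$ be a tame function on $V\subset\R^D$ with $|g|\le b^\nu$. Then $V\cap\Xi$ is covered by at most $b^C$ disjoint tame subsets of $V$, on each of which $g$ is within $b^{-\nu}$ of a real polynomial of degree at most $r^C$.
\end{lemma}

\begin{proof}
For each $\xi$, one of the polynomials $E(\xi,t)$ describing the graph of $g$ vanishes at $t=g(\xi)$ without vanishing identically in $t$. Otherwise the fiber of the graph would contain an interval. After splitting $V$ into at most $C$ tame sets, we may assume that one $E$ has this property for all $\xi\in V$. We argue by induction on its degree $k$ in $t$, the case $k=0$ being vacuous. Primes denote derivatives in $t$, and we suppress $\xi$.

Consider the finite set consisting of $0$ and the real zeros of $E'$ and $E''$, omitting $E''$ if it vanishes identically in $t$. Let $z$ be its point nearest to $g$, the smaller one in case of a tie, and put $\rho=|g-z|\le b^\nu$. The function $z$ is tame, and $|z|\le2b^\nu$. On each of three tame sets, it is either zero or a root of a polynomial of lower degree. By induction, we may pass to one of $b^C$ tame pieces on which $|z-P_0|\le b^{-\nu-3}$ for a polynomial $P_0$ of degree at most $r^C$. Where $\rho\le b^{-\nu-1}$, the polynomial $P_0$ approximates $g$ as required. We now treat the set where $\rho>b^{-\nu-1}$.

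On $(g-\rho,g+\rho)$ the function $|E'|$ is positive and monotone. It is therefore at most $|E'(g)|$ on one half of this interval. By the equivalence of norms on polynomials of bounded degree,
\begin{equation}\label{eq:cond}
|E^{(i)}(g)|\le C\rho^{1-i}|E'(g)|,\qquad 1\le i\le k.
\end{equation}
Write $E=\sum_ia_i(\xi)t^i$. Since $E(g)=0$ and $g,\rho,1/\rho$ are moderate, \eqref{eq:cond} shows that $|E'(g)|$ and $\max_i|a_i(\xi)|$ agree up to a moderate factor. By Lemma~\ref{lem:scales}, the values of $|E'(g)|$ at the relevant points of $\Xi$ lie in at most $C$ intervals, each with a moderate ratio of endpoints. The values of $\rho$ lie in one such interval.

We may thus split into $b^C$ further tame pieces, defined by inequalities for $g-z$ and $E'(g)$, on each of which there are nonzero constants $c_1,c_2$ with
\[
g-z=c_1(1+O(b^{-2})),\qquad E'(g)=c_2(1+O(b^{-2})).
\]
Put $P_1=P_0+c_1$, so that $|g-P_1|\le Cb^{-2}\rho$, and define
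\[
\tilde E(u)=\frac{b}{c_1c_2}\,E\bigl(\xi,\,P_1(\xi)+c_1u/b\bigr).
\]
The coefficients of $\tilde E$ are polynomials in $\xi$ of degree at most $r^C$. It has the root $u_*=b(g-P_1)/c_1=O(1/b)$. Expanding $E$ at $g$ and using \eqref{eq:cond}, we see that the coefficients of $\tilde E$ are within $O(1/b)$ of those of the polynomial $u$.

By the implicit function theorem, $u_*$ is a fixed analytic function of these coefficients. Its Taylor polynomial of degree $4\nu$ has error at most $(C/b)^{4\nu}\le b^{-2\nu}$. Substituting it in $g=P_1+c_1u_*/b$ gives a polynomial in $\xi$ of degree at most $r^C$. Its error is at most $b^{-\nu}$, since $|c_1|\le2b^\nu$. The induction has at most $C$ stages, which completes the proof.
\end{proof}

For each term of \eqref{eq:step1}, apply Lemma~\ref{lem:pieces} to $a_\mu$, $v_\mu$ and $\phi_\mu$, and intersect the pieces. On each intersection, the term becomes $c_\mu P\,e(P_*)$ with real polynomials $P,P_*$ of degree at most $r^C$, and $P$ is moderate there. For $\eta=b^{-\nu}$,
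\[
\Bigl|P\,e(P_*)-\frac{e(P_*+\eta P)-e(P_*)}{2\pi\mathrm{i}\eta}\Bigr|\le\pi\eta P^2,
\]
which is negligible. After relabeling again,
\begin{equation}\label{eq:step2}
G(\xi)\approx\sum_{\mu\le b^C}c_\mu\,\one_{V_\mu}(\xi)\,e(P_\mu(\xi)),\qquad\xi\in\Xi,
\end{equation}
with moderate $c_\mu$, tame sets $V_\mu$, and real polynomials $P_\mu$ of degree at most $r^C$.

\subsection{Steps 3--5: assembling the network}

Let $\varphi$ be the probability density on $(-1/2,1/2)$ proportional to $\exp(-1/(1-4s^2))$. It satisfies the classical bound $|\cF\varphi(\omega)|\le C\exp(-c\sqrt{|\omega|})$.

\paragraph{Step 3: indicators.}
Each $\one_{V_\mu}$ is a polynomial of bounded size in functions $\one\{P>0\}$ with $\deg P\le C$. Fix such a $P$. We look for a polynomial $Y$ of degree at most $\deg P$ with $Y\ge2$ at the points of $\Xi$ where $P>0$ and $Y\le-2$ at the other points of $\Xi$. This system of linear inequalities for the coefficients is feasible, since $\Xi$ is finite. Its data are integers of size at most $CN^C$. Cramer's rule, applied to a minimal face of the solution polyhedron, gives a solution with $2\le|Y|\le b^{Cr}$ on $\Xi$.

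Let $\Psi_0$ and $\Psi_1$ be the periodizations, with period $8b$, of $\one_{[-3/2,3/2]}*\varphi$ and $\one_{[3/2,3b]}*\varphi$. For $|s|\le2b$ we have $\Psi_1(s)=(1-\Psi_0(s))\one\{s>0\}$, and $\Psi_0(s)=0$ if also $|s|\ge2$. Define
\[
F_{-1}=0,\qquad F_i=\Psi_0(Y/b^i)\,F_{i-1}+\Psi_1(Y/b^i)\quad(i\ge0).
\]
We claim that $F_i=\one\{Y>0\}$ whenever $2\le|Y|\le2b^{i+1}$. If $|Y|\ge2b^i$, then $\Psi_0(Y/b^i)=0$ and the claim is immediate. Otherwise $i\ge1$, and $F_{i-1}=\one\{Y>0\}$ by induction, which again gives the claim. Thus $F_I=\one\{P>0\}$ on $\Xi$ for some $I\le Cr$.

The $u$th Fourier coefficients of $\Psi_0$ and $\Psi_1$ are at most $C\exp(-c\sqrt{|u|/b})$. Truncating the two series at $|u|\le b^C$ therefore causes a negligible error. Each term that remains is a constant times a chirp $e(uY(\xi)/(8b^{i+1}))$. So on $\Xi$, up to a negligible error, $G$ is given by a formula in at most $b^C$ chirps. The formula uses sums, products and moderate constants, and it has degree at most $Cr$ in the chirps.

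\paragraph{Step 4: chirps.}
Let $p_1,\dots,p_J$ be the first $J=\nu$ primes larger than $b$. By Chebyshev's estimate they are at most $b^C$, and their product $\bar p$ exceeds $b^\nu$. Round the coefficients of every phase to multiples of $1/\bar p$. The monomials are moderate on $\Xi$, so the error is negligible.

By \eqref{eq:crt}, each rounded chirp is a product of $J$ factors $\sum_tc_t\,e(-t\cdot\xi/p_j)$, with $t\in\{0,\dots,p_j-1\}^D$ and $|c_t|\le1$. Connect these layers in series and in parallel as the formula prescribes. We obtain a network with fractional shifts whose symbol approximates $G$ on $\Xi$. Its depth is at most $r^C$, its size is at most $b^C$, and its weights are moderate.

\paragraph{Step 5: integer shifts.}
Take a partition of unity $\sum_w\chi_w=1$ on $\R^D/\Z^D$, indexed by $w\in\{0,\pm1/3\}^D$, with $\chi_w$ supported in $w+[-1/4,1/4]^D$ modulo $\Z^D$. Take also a function $\chi$ that equals $1$ on $[-1/4,1/4]^D$ and is supported in $(-1/2,1/2)^D$. All of them can be products of indicators of intervals mollified by a fixed dilate of $\varphi$.

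For each $w$, make a copy of the network of Step~4. In that copy replace each exponential $e(-\theta\cdot\xi)$ by the $N$-periodization of $\chi(\xi/N-w)\,e(-\theta\cdot\xi)$, and append a layer with symbol $\chi_w(\xi/N)$. If $\chi_w(\xi/N)\ne0$, then $\xi$ has a representative modulo $N$ in $N(w+[-1/4,1/4]^D)$. This representative belongs to $\Xi$, and no exponential has been changed there. Since $G$ is $N$-periodic, the sum of the copies approximates $G$ on all of $\Z^D$.

The periodized exponential has the Fourier series $\sum_{a\in\Z^D}c_a\,e(-a\cdot\xi/N)$, where
\[
|c_a|=|\cF\chi(N\theta-a)|\le C\exp\bigl(-c\sqrt{|N\theta-a|}\bigr).
\]
The same bound with $\theta=0$ holds for the coefficients of $\chi_w(\xi/N)$. Keeping only the terms with $|a-N\theta|\le b^C$ causes a negligible error, and multiplies the size by at most $b^C$. Every layer now consists of integer cyclic shifts. These lie within $b^C$ of the points $Nt/p_j$, which do not depend on $f$. This proves Theorem~\ref{thm:main}. \qed

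\subsection{Proof of Theorem~\ref{thm:smooth}}

Choose dyadic numbers $\eta_1\asymp m^{-1/(D-1)}$ and $\eta_2\asymp m^{-1/D}$. Call a dyadic cube a boundary cube if $h$ vanishes somewhere on its closure. Since $h$ is Lipschitz, a boundary cube of side $\eta$ lies in $\{|h|\le C\eta\}$. By \eqref{eq:class}, there are at most $C\eta^{1-D}$ boundary cubes of that side.

Starting from the unit cube, subdivide boundary cubes until they have side $\eta_1$, and subdivide all cubes until they have side at most $\eta_2$. The resulting partition has $O(m)$ cubes. On each cube replace $g$ by a Taylor polynomial, and on each boundary cube do the same for $h$. On the other cubes $\one\{h\ge0\}$ is constant. The indicator changes only where $|h|\le C\eta_1^\alpha$. The new signal $f'$ therefore satisfies
\[
\norm{f-f'}_{L^2}^2\le C(\eta_1^\alpha+\eta_2^{2\beta})\le Cm^{-\kappa}.
\]
It is a sum of $O(m)$ bounded semialgebraic functions of bounded complexity. Apply Theorem~\ref{thm:main} to each of them, after rescaling by a constant, with $\delta=m^{-1-\kappa}$, and connect the networks in parallel. The two choices of $(b,r)$ in Remark~1 give the two statements. With the first choice, the depth is at most $C\log^C(mN)$ and the weights are at most $\exp(C\log^C(mN))$. \qed

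\subsection{Proof of Theorem~\ref{thm:risk}}

\begin{lemma}\label{lem:voxel}
If $f\in\cG$, or $f$ is the indicator of a ball, then $\|f_{\bC_f}-f\|_{L^2}^2\le C/N$.
\end{lemma}

\begin{proof}
Extend $f$ periodically. By \eqref{eq:class}, or directly for a ball, $\norm{f(\cdot+y)-f}_{L^2}^2\le C|y|$. Let $f_N$ be the part of the Fourier series of $f$ with $|\xi|_\infty<N/2$. Averaging the last bound over $y\in[0,1/N]^D$ and using Parseval's identity gives $\norm{f-f_N}_{L^2}^2\le C/N$. By the discrete Parseval identity,
\[
N^{-D}\sum_a|f_N(a/N+y)-f_N(a/N)|^2=\norm{f_N(\cdot+y)-f_N}_{L^2}^2\le C|y|.
\]
Averaging over the same $y$ gives $\|f_N-f_{\bC_f}\|_{L^2}^2\le C/N$.
\end{proof}

\paragraph{Upper bounds.}
We use the complexity-penalty argument of \citet{BC}, in the form given by \citet{KN}. A network of size at most $S$ with nonzero output has at most $S$ layers and uses at most $S$ dictionary elements at each level. Listing the layer, the two indices, the shift and the value of every weight gives
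\[
|\Theta_{S,H}|\le S\,(S^3N^D)^S\,2^{(2H+2)(S+q)}.
\]
Hence $\sum_{S,H}|\Theta_{S,H}|e^{-\cR(S,H)}\le\sum_{S,H}e^{-3SH}\le1$.

For a candidate $\vartheta=(\bC,\bg)$, let $\cR(\vartheta)$ be its least penalty, and let $\Lambda(\vartheta)$ be its likelihood ratio to the truth $\vartheta^*=(\bC_f,\bg^*)$ on the whole sample. Let $\mathrm{Aff}(\vartheta)$ and $\mathrm{KL}(\vartheta)$ be the Hellinger affinity and the Kullback--Leibler divergence for one observation. Then
\[
-n\log\mathrm{Aff}(\hat\vartheta)\le\log\sum_\vartheta\frac{e^{-\cR(\vartheta)}\sqrt{\Lambda(\vartheta)}}{\mathrm{Aff}(\vartheta)^n}+\Bigl[\cR(\hat\vartheta)-\tfrac12\log\Lambda(\hat\vartheta)\Bigr].
\]
The first term on the right has expectation at most zero, by Jensen's inequality. The bracket is minimized at $\hat\vartheta$. Therefore
\begin{equation}\label{eq:oracle}
\E\bigl[-2\log\mathrm{Aff}(\hat\vartheta)\bigr]\le\inf_\vartheta\bigl\{\mathrm{KL}(\vartheta)+2\cR(\vartheta)/n\bigr\}.
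\end{equation}

Let $u$ and $u^*$ be the linear predictors of $\vartheta$ and $\vartheta^*$. By \eqref{eq:design}, $\mathrm{KL}(\vartheta)\le\E(u-u^*)^2/8\le C\norm{\vartheta-\vartheta^*}^2$. In the other direction,
\[
-2\log\mathrm{Aff}(\vartheta)\ge\E\bigl(\sigma(u)-\sigma(u^*)\bigr)^2
\ge\sigma'(T)^2\,\E\bigl[(u-u^*)^2\one\{|u|,|u^*|\le T\}\bigr]\ge c\norm{\vartheta-\vartheta^*}^2.
\]
The last step holds for a large constant $T=T(\Gamma,\tau)$, by \eqref{eq:design} and the Cauchy--Schwarz inequality.

Take the polylogarithmic-depth network of Theorem~\ref{thm:smooth} with $m\asymp n^{1/(1+\kappa)}$. Round its weights and $\bg^*$ toward zero, to $H=\lceil C\log^C(nN)\rceil$ bits. By the bounds on depth, size and weights, this moves the output by at most $1/n$. It moves $\bg^*$ by at most $\sqrt q/n$. For $n\ge C$ the result is a candidate, and \eqref{eq:oracle} gives \eqref{eq:risk1}. For smaller $n$ the bound is trivial. Lemma~\ref{lem:voxel} then gives \eqref{eq:risk2}. For a semialgebraic signal, use Theorem~\ref{thm:main} with $\delta=1/n$ instead.

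\paragraph{Lower bound.}
This is the standard construction of \citet{KT}. Put $\bg^*=0$, and consider two families indexed by binary vectors $\omega$. In both, the $\psi_i$ are disjointly supported copies of a fixed smooth nonnegative bump of width $\eta$. The first family has
\[
g=1,\qquad h(x)=x_D-\tfrac12-c\eta^\alpha\sum_i\omega_i\psi_i(x_1,\dots,x_{D-1}),\qquad \eta=n^{-1/(\alpha+D-1)},
\]
with about $\eta^{1-D}$ bumps. The second has $h=1$ and $g=c\eta^\beta\sum_i\omega_i\psi_i(x)$, with $\eta=n^{-1/(2\beta+D)}$ and about $\eta^{-D}$ bumps. Both lie in $\cG$ when $\Gamma$ is large enough.

In each family, changing one $\omega_i$ changes $f$ on its own cell only, by a squared norm of order $1/n$. The divergence between the laws of the two samples is then bounded. Assouad's lemma \citep[Theorem~2.12]{Tsy} gives a risk of at least $c/n$ times the number of bumps. The larger of the two bounds is $c\varrho_n$. \qed

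\subsection{Proof of Theorem~\ref{thm:lower}}

Constants may depend on $\lambda$. Let $\mathbf{U}[a]=f(a/N)$ be the digital ball. By Lemma~\ref{lem:voxel} and the hypothesis,
\begin{equation}\label{eq:close}
\norm{N^{D/2}\bC-\mathbf{U}}_F^2\le CN^{D-1}.
\end{equation}
In particular $\bC$ has at least $cN^D$ nonzero entries. The output of a network of depth $L$ and size $S$ has at most $S^L$ nonzero entries. This proves (i).

For (ii), let $S$ be the size, let $l$ be the first index with $k_l\le\sqrt N$, and put $k=k_l$. A view that uses $S'$ of the $(k_{l-1}/k)^D$ possible shifts in layer $l$ has at most $S'N^D(k/k_{l-1})^D$ nonzero entries. Summing over the views gives
\begin{equation}\label{eq:gap}
S\ge c(k_{l-1}/k)^D\ge cN/k^2.
\end{equation}
We will show that also $S\ge ck$. Together with \eqref{eq:gap}, this gives $S^3\ge cN$.

Let $\mathcal{K}$ rearrange a tensor into the matrix whose rows are its patches of side $k$. The tensor $\bC$ is a sum of at most $S$ cyclically shifted Kronecker products with this patch size. A shift cuts a patch into at most $2^D$ parts, so $\mathcal{K}(\bQ^t\bC)$ has rank at most $2^DS$ for every $t$.

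Take $t=(T,0,\dots,0)$ and $\bW=\bQ^t\mathbf{U}-\mathbf{U}$. For large $N$ we have $\norm{\bW}_F^2\ge c_0TN^{D-1}$, where $c_0$ depends only on $D$. Fix $T$ so large that, by \eqref{eq:close}, the tensor $N^{D/2}(\bQ^t\bC-\bC)$ is within squared distance $\norm{\bW}_F^2/2$ of $\bW$. Its rearrangement has rank at most $2^{D+1}S$. Let $\sigma_i$ be the singular values of $\mathcal{K}(\bW)$, and let $\bW_j$ be its rows. The Eckart--Young theorem and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:ey}
cN^{2(D-1)}\le S\sum_i\sigma_i^4=S\sum_{j,j'}\langle\bW_j,\bW_{j'}\rangle^2.
\end{equation}

The entries of $\bW$ are at most $1$ in absolute value and vanish at distance more than $T$ from a sphere of radius $N/4$. Thus $O((N/k)^{D-1})$ rows are nonzero. Because $k^2\le N$, each nonzero patch is supported in a slab of thickness $C$, normal to the radial direction at that patch. If the normal lines of two patches make an angle $\theta$, counting the voxels common to the two slabs gives
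\[
|\langle\bW_j,\bW_{j'}\rangle|\le Ck^{D-1}\min\{1,1/(k\theta)\}.
\]
For $\theta\ge1/k\ge k/N$, at most $C(\theta N/k)^{D-1}$ nonzero patches have a normal line within angle $\theta$ of a given line. Summing over the dyadic values $\theta=2^i/k\le4$, $i\ge0$, we obtain
\[
\sum_{j,j'}\langle\bW_j,\bW_{j'}\rangle^2\le CN^{2(D-1)}\sum_\theta\frac{\theta^{D-1}}{(k\theta)^2}\le\frac{CN^{2(D-1)}}{k}.
\]
With \eqref{eq:ey}, this proves $S\ge ck$. \qed

\end{document}
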